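# The geometric median poisons itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with the geometric median is a standard defense against data poisoning. Hoang showed that, with $H$ honest data in dimension $D$, about $H/\sqrt D$ poisons with zero gradient can make any model stationary. But an honest data point also has zero gradient once it is fitted. We prove that this alone defeats training. Consider noiseless linear regression with isotropic features, no poison, and $D\le H\le cD^{5/4}/(\ln D)^{3/4}$. With high probability, for learning rates up to a polynomial factor above the textbook value, the entire infinite trajectory covers only a fraction $O(D^{-1/8})$ of the distance to the true model. The failure persists under label noise, with exponent $7/6$ in place of $5/4$. Without noise, we also show that stable spurious stationary points exist up to $H=cD^{3/2}/\ln D$, and that convergence from every initialization has a sharp threshold at $H\sim\sqrt{\pi/2}\,D^{3/2}$.

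## 1 Introduction

A common way to secure training is to replace the average of the gradients by their geometric median [CSX17, PKH22, AHJ+22]. Hoang [Hoa24] proved that this defense is fragile in high dimension. Given $H\gtrsim D\ln D$ honest data with isotropic features, $13H/\sqrt D$ poisons suffice to turn any target into a stationary point. These poisons are simply data that the target fits exactly.

The aggregator cannot know who supplied a data point, and the purpose of training is to fit the honest ones. This leads to our question.

> *Can honest data become poisons by being learned? If so, does training create enough of them to stop itself?*

There are good reasons to expect a negative answer. In noiseless regression all losses share one minimizer, and $H=D$ data determine it. Every individual gradient correlates positively with the right direction. By symmetry, the geometric median of the population of gradients points exactly in that direction. Finally, the models that fit even one data point form a null set. We prove that the answer is nevertheless yes, even with polynomially more data than parameters.

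**Contributions.** First, for $D\le H\le\tilde O(D^{5/4})$, we prove that training freezes next to its initialization. When $H=\Theta(D)$ and the features are standard Gaussian, the result covers learning rates up to a small constant $\eta$. All steps together then travel a relative distance $O(\eta+D^{-1/2})$.

Second, up to $H=\tilde O(D^{3/2})$, we construct stable stationary points at every distance from the true model.

Third, we find the sample size at which all spurious stationary points disappear, including its constant.

**Literature review.** The closest work is [Hoa24], from which we take the setting and the role of zero gradients. That paper requires an adversary, and it proves that stationary points exist without showing that training reaches them.

Median-type rules are already known to fail without attackers on bimodal, skewed or heterogeneous gradients [CCS+20, KHJ21, KHJ22]. Those failures come from a gap between median and mean that more data do not close. In our noiseless setting the population median has the right direction, and the failure is a finite-sample effect of the dimension. Positive results typically aggregate averages over large batches [CSX17], or allow an error floor set by the spread of the gradients [AHJ+22]. They do not apply, or are vacuous, in our regime. Our phenomenon also differs from the stalling of Weiszfeld's algorithm at an input point [Kuh73], since all our medians are exact.

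The proofs use restricted isometries [CT05, Ver12] and the picture of a sliding mode [Fil88]. We apply the Borsuk–Ulam theorem in the manner of the Hobby–Rice theorem [HR65].

**Structure.** Section 2 fixes the setting. Section 3 states the main theorem and explains its mechanism. Section 4 treats larger datasets, and Section 5 concludes. The appendix contains complete proofs.

## 2 Setting

We observe $H=\gamma D$ honest pairs $(x_h,y_h)$, with $\gamma\ge1$. The features $x_h\in\mathbb R^D\setminus\{0\}$ are i.i.d. and *isotropic*, meaning that their law is invariant under orthogonal maps. Thus $u_h\triangleq x_h/\|x_h\|$ is uniform on the sphere and independent of $\|x_h\|$. The labels are $y_h=\beta^Tx_h+\xi_h$, where $\xi_h=0$ unless stated otherwise.

Define the normalized residual $r_h(\alpha)\triangleq(\alpha^Tx_h-y_h)/\|x_h\|$. The square loss of data point $h$ has gradient
$$g_h(\alpha)=\ell_h\,r_h(\alpha)\,u_h,\qquad \ell_h\triangleq\|x_h\|^2 .$$
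Let $L\triangleq\max_h\ell_h$. The textbook learning rate is $1/L$.

**Definition 1.** A *run* is a sequence
$$\alpha_{t+1}=\alpha_t-\eta_tm_t,\qquad m_t\in\arg\min_m\sum_{h\in[H]}\|g_h(\alpha_t)-m\|,\qquad\eta_t\ge0 .$$
It is a *$\theta$-run* if $\eta_t\le\theta H/L$ for all $t$. Its *length* is $\sum_{t\ge0}\|\alpha_{t+1}-\alpha_t\|$. A model is *stationary* if $0$ is a geometric median of its gradients.

The first-order condition for the geometric median says that $\alpha$ is stationary if and only if
$$\Big\|\sum_{h:\,r_h(\alpha)\ne0}\operatorname{sign}(r_h(\alpha))\,u_h\Big\|\le\#\{h:r_h(\alpha)=0\}.\tag{1}$$
The attack of [Hoa24] adds poisons to the right-hand side. We study how training increases it without help.

## 3 Main result

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Self-poisoning).** *Fix $\alpha_0\neq\beta$ and $\theta\in[D^{-1/2},1/2]$.*

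1. *Suppose that $\theta\gamma^2\ln^{3/2}(1/\theta)\le c$. With probability at least $1-\theta$, every $\theta$-run from $\alpha_0$ has length at most $C\theta\gamma^{3/2}\|\alpha_0-\beta\|$.*
2. *Let the $\xi_h$ be i.i.d. centered Gaussians, independent of the features, with standard deviation at most $\operatorname{median}(\|x\|)\,\|\alpha_0-\beta\|/\sqrt D$. Suppose that $\theta\gamma^3\ln^{3/2}(1/\theta)\le c$. Then the same conclusion holds with length at most $C\theta\gamma^2\|\alpha_0-\beta\|$.*

Take $\theta=D^{-1/2}$, which allows all learning rates up to $\sqrt D/L$. Part 1 then covers $H\le cD^{5/4}/(\ln D)^{3/4}$ and gives
$$\inf_{t\ge0}\|\alpha_t-\beta\|\ \ge\ \Big(1-\frac{CH^{3/2}}{D^2}\Big)\|\alpha_0-\beta\|\ \ge\ \big(1-CD^{-1/8}\big)\|\alpha_0-\beta\| .$$
Part 2 covers $H\le cD^{7/6}/\sqrt{\ln D}$, with relative length $O(D^{-1/6})$.

### 3.1 Five remarks on the main theorem

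**The defense causes the failure.** The mean and the clipped mean of the gradients are both gradients of convex $L$-smooth losses. Without noise, $\beta$ is their unique minimizer as soon as $H\ge D$. Both rules therefore converge to $\beta$ at learning rate $1/L$, on the same data.

**Learning rates.** The bound holds for all schedules under the cap simultaneously, including schedules chosen with knowledge of $\beta$. For standard Gaussian features and fixed $\gamma$, we have $L\approx D$, so the cap may be a constant independent of $D$. Some cap is necessary, since a single step can be made arbitrarily long.

**Training converges.** A run of finite length has a limit. If $\sum\eta_t=\infty$, then $\liminf\|m_t\|=0$, and the limit is stationary. Monitoring the aggregated gradient would thus suggest that training has succeeded.

**Other losses.** The proof only uses $0<\ell_h\le L$, and $\ell_h$ may change at each step. The theorem therefore also holds for the Huber loss, or when gradients are clipped before taking their median.

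**Inexact medians.** With approximate medians, training may keep moving slowly. However, over any finite horizon, limits of approximate runs are exact runs. The number of steps needed to travel twice our bound hence tends to infinity as the solver's error tends to zero.

### 3.2 Key intuition

Let $m\neq0$ be the geometric median, and put $w_h\triangleq1/\|g_h-m\|$ and $W\triangleq\sum w_h$. The first-order condition reads
$$V\triangleq Wm=\sum_hs_hu_h,\qquad s_h\triangleq w_h\ell_hr_h .$$
We measure time by a *clock* that advances by $\eta_t/W$ at step $t$, so that the model moves with velocity $-V$. Each data point pulls its own residual towards zero with strength $|s_h|$. The triangle inequality gives
$$\sum_h\big||s_h|-1\big|\le\sum_hw_h\|m\|=\|V\|\approx H/\sqrt D.\tag{2}$$
So, while the clock runs, all data pull with unit strength, up to a total deviation of about $H/\sqrt D$.

Now call a data point *sticky* if its residual is small and the other data push on it with force well below $1$. It cannot keep pulling with unit strength, because its residual would soon be used up. If there are many more than $H/\sqrt D$ sticky points, this contradicts (2) unless the clock stops.

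The exponent $5/4$ comes from a count. A typical small residual is pushed with force $\sqrt\gamma$, and only a fraction $1/\gamma$ of those that reach zero are slow enough to stick. Collecting $H/\sqrt D$ sticky points thus takes $\gamma H/\sqrt D$ sign changes. Each sign change perturbs the force on a sticky point by about $\pm1/\sqrt D$, so stickiness survives about $D$ of them. The condition $\gamma H/\sqrt D\ll D$ is $H\ll D^{5/4}$.

### 3.3 Proof sketch

The difficulty is that infinitely many steps reuse the same data. We deal with this in two parts.

First, Appendix A proves a deterministic stopping lemma. Its input is a *forecast* of the signs of the residuals as functions of the clock. If the forecast is nearly self-consistent and has enough sticky points, then every run follows it and stops.

Second, Appendix C builds a forecast, using the estimates of Appendix B. We compute a reference velocity from the data with large initial residuals only. The remaining data are conditionally independent given this velocity, which lets us count the sticky ones and bound the forces on them.

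## 4 How much data removes the failure?

We return to noiseless labels. Call $\alpha^*$ a *$\theta$-trap* if, for every $\varepsilon>0$, all $\theta$-runs started in some neighborhood of $\alpha^*$ have length at most $\varepsilon$. A trap is stationary, and small perturbations do not free training from it.

**Theorem 2 (Traps).** *Let $\theta\in[D^{-1/2},1/2]$ satisfy $\theta\gamma\ln(1/\theta)\le c$. With probability at least $1-C/D$, there is a unit vector $v$ such that $\beta+\rho v$ is a $\theta$-trap for every $\rho>0$.*

With $\theta=D^{-1/2}$, training thus fails on an open set of initializations whenever $H\le cD^{3/2}/\ln D$. The next theorem shows that this is optimal up to the logarithm. Let $\kappa\triangleq\mathbb E|u_h^Te|$ for a unit vector $e$, so that $\kappa\sim\sqrt{2/(\pi D)}$ and $\kappa\le1/\sqrt D$.

**Theorem 3 (Sharp threshold).** *For $D\ge2$, the following hold with probability at least $1-1/(D-1)$.*

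1. *If $\kappa H+5\sqrt H\le D-1$, every model that fits $D-1$ of the data exactly is stationary.*
2. *If $\kappa H-5\sqrt H>D-1$, then $\beta$ is the only stationary point. Moreover, every run with $\eta_t\le1/L$ and $\sum\eta_t=\infty$ converges to $\beta$.*

Convergence from every initialization therefore begins at $H=(1+o(1))\sqrt{\pi/2}\,D^{3/2}$, compared with $H=D$ for the mean.

## 5 Conclusion

Under the geometric median, an exactly fitted honest data point acts as a poison. Below about $D^{5/4}$ data, training produces enough such points to stop almost immediately. About $D^{3/2}$ data are necessary and sufficient to rule out failure from every initialization.

Between these two sizes, we have not determined what happens from a fixed initialization. The count of Section 3.2 suggests that immediate freezing ends at exponent $5/4$, but we do not prove this. Our results concern full-batch training, and we made no attempt to optimize $c$ and $C$.

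# Appendix

Appendix A is deterministic. Appendix B collects estimates on random unit vectors. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Sticky data stop the clock

We call $(u_h)$ *$(n,\delta)$-isometric* if the Gram matrix of any at most $n$ of these vectors is within $\delta$ of the identity in operator norm.

**Lemma 1.** *Let $(u_h)$ be $(2N,\delta)$-isometric with $\delta\le1$, and let $I\subset[H]$ have size $k\le N$. For $\lambda\in\mathbb R^H$, write $\|\lambda\|_*\triangleq\max(\|\lambda\|_\infty,\|\lambda\|_1/N)$. Then*
$$\Big\|\sum_h\lambda_hu_h\Big\|\le\sqrt{2N}\,\|\lambda\|_*,\qquad\sum_{i\in I}\Big|\sum_{h\ne i}\lambda_hu_i^Tu_h\Big|\le\delta\sqrt{kN}\,\|\lambda\|_* .$$
*Moreover, for any $z\in\mathbb R^D$, fewer than $N$ indices satisfy $|u_h^Tz|>\sqrt{2/N}\,\|z\|$.*

*Proof.* The unit ball of $\|\cdot\|_*$ is the convex hull of the $\{0,\pm1\}$-vectors with at most $N$ nonzero entries. For such a vector, both inequalities follow from the isometry on $I\cup\operatorname{supp}\lambda$, together with Cauchy–Schwarz for the second. Convexity gives the general case. For the last claim, any $N$ indices satisfy $\sum(u_h^Tz)^2\le2\|z\|^2$. ∎

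**Lemma 2 (Stopping lemma).** *Let $k\le N$ be positive integers, let $T>0$, and let $I\subset[H]$ have size $k$. Take real numbers $\omega_h$ and functions $\sigma_h:[0,T]\to[-1,1]$, and put $F(\tau)\triangleq\sum_h\sigma_h(\tau)u_h$. Assume the following for every $\tau\in[0,T]$.*

* **(A)** *$(u_h)$ is $(2N,\delta)$-isometric, with $\delta=\frac1{80}\sqrt{k/N}$.*
* **(B)** *$40\sqrt N\le\|F(\tau)\|\le k/20$, and $|u_h^TF(\tau)|\le\|F(\tau)\|/4$ for all $h$.*
* **(C)** *All but at most $N$ indices $h$ satisfy*
$$|\sigma_h(\tau)|=1,\qquad\sigma_h(\tau)\big(r_h(\alpha_0)-\tau\omega_h\big)>18T,\qquad\sup_{\tau'\in[0,T]}|u_h^TF(\tau')-\omega_h|\le2 .$$
* **(D)** *Every $i\in I$ satisfies $|r_i(\alpha_0)|\le T/4$ and $\big|\sum_{h\ne i}\sigma_h(\tau)u_i^Tu_h\big|\le1/10$.*

*Then every run from $\alpha_0$ with $\eta_tL\le k/10$ for all $t$ has length at most $T\sup_\tau\|F(\tau)\|$.*

*Proof.* Condition (B) and $k\le N$ imply $\sqrt N\ge800$. Let $\Phi(\alpha)\triangleq\sum_{i\in I}|r_i(\alpha)|$. By induction, we construct numbers $\Delta_t\ge0$ and vectors $V_t$ such that, with $\tau_t\triangleq\sum_{t'<t}\Delta_{t'}$,
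$$\alpha_{t+1}=\alpha_t-\Delta_tV_t,\qquad\|V_t-F(\tau_t)\|\le8\sqrt{2N},\qquad\Phi(\alpha_{t+1})\le\Phi(\alpha_t)-\tfrac25k\Delta_t .\tag{3}$$
Suppose that (3) holds before step $t$. Since $\Phi\ge0$ and $\Phi(\alpha_0)\le kT/4$, we have $\tau_t\le5T/8$. Abbreviate $F=F(\tau_t)$, $\sigma_h=\sigma_h(\tau_t)$, $r_h=r_h(\alpha_t)$, $g_h=g_h(\alpha_t)$ and $m=m_t$. If $m=0$, take $\Delta_t=0$ and $V_t=F$. Otherwise, let $e\triangleq m/\|m\|$.

*Step 1: the forecast is mostly right.* We have
$$\alpha_t=\alpha_0-\sum_{t'<t}\Delta_{t'}F(\tau_{t'})-z,\qquad\|z\|\le8\sqrt{2N}\,T .$$
By Lemma 1, fewer than $N$ indices have $|u_h^Tz|>16T$. Any other index that satisfies the conditions in (C) has $\sigma_hr_h>18T-2T-16T=0$. Hence $\sigma_h=\operatorname{sign}(r_h)\in\{\pm1\}$ outside a set of at most $2N$ *mispredicted* indices.

*Step 2: the median is not aligned with any feature.* Whenever $(u_h^Te)^2\le3/4$, we have $\|g_h-m\|\ge\frac12\max(\|g_h\|,\|m\|)>0$. For such $h$, define
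$$w_h\triangleq\frac1{\|g_h-m\|},\qquad s_h\triangleq w_h\ell_hr_h,\qquad c_h\triangleq w_h\|m\|,\qquad\lambda_h\triangleq s_h-\sigma_h .$$
Then $|s_h|\le2$, $c_h\le2$ and $|\lambda_h|\le3$. Since $s_hu_h-c_he$ is a unit vector, $\big||s_h|-1\big|\le c_h$. In particular, $|\lambda_h|\le c_h$ unless $h$ is mispredicted.

Let $j$ maximize $|u_j^Te|$. For $h\ne j$, condition (A) gives $2(u_h^Te)^2\le(u_h^Te)^2+(u_j^Te)^2\le3/2$, so the above applies to $h$. The first-order condition for $m$ implies
$$\Big\|\sum_{h\ne j}(s_hu_h-c_he)\Big\|\le1,$$
even if $m=g_j$. With $S\triangleq\sum_{h\ne j}c_h$, Lemma 1 yields
$$\|Se-F\|\le2+\Big\|\sum_{h\ne j}\lambda_hu_h\Big\|\le2+\sqrt{2N}\,(6+S/N).$$
Thus $S(1-\sqrt{2/N})\le k/20+9\sqrt N$, which gives $S\le N$. Substituting back, $\|Se-F\|\le10\sqrt N\le\|F\|/4$. It follows that $S\ge\frac34\|F\|$ and, by (B), that $S|u_j^Te|\le\frac12\|F\|$. So $|u_j^Te|\le2/3$, and the definitions and bounds above apply to $j$ as well.

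*Step 3: the velocity.* Put $W\triangleq\sum_hw_h$, $\Delta_t\triangleq\eta_t/W$ and $V_t\triangleq Wm$. Since $m$ differs from every $g_h$, the first-order condition gives $V_t=\sum_hs_hu_h$. Also $\sum_hc_h\le S+2\le2N$, so $\|\lambda\|_*\le8$. Lemma 1 proves the second part of (3). By (B),
$$\sum_hc_h=\|V_t\|\le1.3\,\|F\|\le k/10 .\tag{4}$$

*Step 4: the sticky residuals decrease.* For $i\in I$, we have
$$r_i(\alpha_{t+1})=r_i-\Delta_ts_i-\Delta_tf_i,\qquad f_i\triangleq\sum_{h\ne i}s_hu_i^Tu_h .$$
By (D) and Lemma 1, $\sum_{i\in I}|f_i|\le k/10+8\delta\sqrt{kN}=k/5$.

Write $\Delta_ts_i=q_ir_i$, where $q_i\triangleq\eta_t\ell_iw_i/W\ge0$. If $q_i\le1$, then
$$|r_i-\Delta_ts_i|=|r_i|-\Delta_t|s_i|\le|r_i|-\Delta_t(1-c_i).$$
If $q_i>1$, the same upper bound holds after adding $3\Delta_t$, because $|s_i|\le2$. This second case concerns at most $k/10$ indices, since $\sum_iq_i\le\eta_tL\le k/10$. Summing over $I$ and using (4),
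$$\Phi(\alpha_{t+1})\le\Phi(\alpha_t)-\Delta_t\Big(k-\frac k{10}-\frac{3k}{10}-\frac k5\Big).$$
This completes the induction.

Finally, $\sum_t\Delta_t\le5T/8$. By (4), the length is at most $\frac58\cdot1.3\,T\sup_\tau\|F(\tau)\|$. ∎

## B Estimates on random unit vectors

Let $u$ be uniform on the unit sphere of $\mathbb R^d$, with $d$ large enough. Let $Z\triangleq\sqrt d\,u^Te$ for a unit vector $e$. We use three standard facts.

* **(F1)** $\mathbb E\exp(sZ)\le\exp(s^2/2)$ for all $s$. Hence $\mathbb P[|Z|>s]\le2\exp(-s^2/2)$ for $s\geq0$.
* **(F2)** The density of $Z$ is at most $1/2$ everywhere, and at least a positive absolute constant on $[-40,40]$.
* **(F3)** [Ver12, Theorem 5.65] Let $n\le H$ and $\delta\in(0,1)$. If $D\ge C\delta^{-2}n\ln(\mathrm eH/n)$, then $(u_h)$ is $(n,\delta)$-isometric with probability at least $1-2\exp(-c\delta^2D)$.

The next lemma is a spherical version of a known estimate; see [PV14].

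**Lemma 3.** *With probability at least $1-1/(D-1)$, every unit vector $e$ satisfies $\big|\sum_h|u_h^Te|-\kappa H\big|\le5\sqrt H$. On this event, for all $\sigma\in[-1,1]^H$,*
$$\Big\|\sum_h\sigma_hu_h\Big\|\le\kappa H+5\sqrt H\le6H/\sqrt D .\tag{5}$$

*Proof.* Let $X$ be the supremum over $e$ of the deviation. Symmetrization and contraction [LT91, Theorem 4.12] give $\mathbb EX\le4\,\mathbb E\|\sum_h\pm u_h\|\le4\sqrt H$, where the signs are independent and uniform.

The variable $X$ is $1$-Lipschitz in each $u_h$. The tensorized Poincaré inequality on the sphere gives $\operatorname{Var}X\le H/(D-1)$, and Chebyshev's inequality proves the first claim. To obtain (5), take scalar products with unit vectors. ∎

**Lemma 4.** *Let $D$ be large enough. Let $\tilde u_1,\dots,\tilde u_H$ be independent and rotation-invariant in a subspace of dimension $d\ge D/2$, with deterministic norms at most $1$. Fix $\sigma\in[-1,1]^H$ with $\sum\sigma_h^2\|\tilde u_h\|^2\ge H/2$, and put $Y\triangleq\sum\sigma_h\tilde u_h$. Then the event $\mathcal G\triangleq\{\sqrt H/2\le\|Y\|\le2\sqrt H\}$ has probability $1-O(1/D)$. Moreover, for each $h$ and $s\ge1$,*
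$$\mathbb P\big[\mathcal G\text{ and }|\tilde u_h^TY|>5s\|Y\|/\sqrt D\big]\le2\exp(-s^2/2).$$

*Proof.* The mean of $\|Y\|^2$ lies in $[H/2,H]$. Its cross terms are uncorrelated, so its variance is at most $2H^2/d$. Chebyshev's inequality gives the first claim.

Now condition on all vectors except $\tilde u_h$. By (F1), we have $|\tilde u_h^TY|\le1+s(\|Y\|+1)/\sqrt d$, except with probability $2\exp(-s^2/2)$. On $\mathcal G$ this bound is at most $5s\|Y\|/\sqrt D$, because $H\ge D$. ∎

## C Proof of self-poisoning (Theorem 1)

### C.1 Parameters

We prove both parts together. Put $b\triangleq\sqrt\gamma$ without noise and $b\triangleq\gamma$ with noise, and let $\Lambda\triangleq\sqrt{\ln(1/\theta)}$. The hypothesis becomes
$$\epsilon\triangleq\theta\gamma b^2\Lambda^3\le c .$$
An absolute constant $A\ge1$ will be fixed in Section C.4. We choose $c$ afterwards, as small as needed. In particular, $\theta$ is small, $\Lambda\ge1$, $D$ is large and $H\le D^{5/4}$. Note also that $\theta H\ge\sqrt D$. Define
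$$k\triangleq\lceil120\,\theta H\rceil,\qquad N\triangleq\lceil160A\theta bH\rceil,\qquad T\triangleq\frac{A\theta b}{\sqrt D},\qquad R\triangleq300\Lambda bT,$$
$$M\triangleq\lceil2HR\sqrt D\,\rceil=O(\epsilon D/\Lambda^2).$$
We say that an event is *likely* if it fails with probability $O(\theta^2)$. Failure probabilities $O(1/D)$ and $H\exp(-\Omega(\sqrt D))$ qualify. We will intersect a bounded number of likely events, so the total failure probability is at most $\theta$.

Runs are equivariant under a common rescaling of $\alpha_0-\beta$ and the noise. We may thus assume that $v\triangleq\alpha_0-\beta$ is a unit vector. Write
$$a_h\triangleq u_h^Tv,\qquad\zeta_h\triangleq\sqrt D\,\xi_h/\|x_h\|,\qquad r_h\triangleq r_h(\alpha_0)=a_h-\zeta_h/\sqrt D .$$
Here $\zeta_h$ is independent of $u_h$. The noise assumption gives $\mathbb P[|\zeta_h|\le s]\ge s/4$ for $s\in[0,1]$. In both parts,
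$$\mathbb P\big[|\zeta_h|\le\gamma^{-1/2}\big]\ge\sqrt\gamma/(4b).\tag{6}$$

### C.2 The forecast

Let $J\triangleq\{h:|r_h|\le R\}$ and $p\triangleq\mathbb P[|r_h|\le R]$. By (F2), $\Omega(\theta)\le p\le R\sqrt D$. Define the reference velocity
$$\bar V\triangleq\sum_{h\notin J}\operatorname{sign}(r_h)\,u_h=\bar av+Y,\qquad Y\perp v .$$
The following bounds are likely:
$$Hp/2\le|J|\le2Hp\le M,\qquad\|\bar V\|\le6H/\sqrt D,\qquad\sqrt H/2\le\|Y\|\le2\sqrt H .\tag{7}$$
The first is Chernoff's bound and the second is (5). For the third, condition on all pairs $(a_h,\zeta_h)$ and apply Lemma 4 to $\tilde u_h=u_h-a_hv$. Its hypothesis holds when $|J|\le M\le H/4$ and all $|a_h|\le1/10$, which is likely by (F1). We work on these events from now on. Note that $T\|\bar V\|\le6A\epsilon\le1/2$.

Let $\Pi$ be the orthogonal projection onto the plane spanned by $v$ and $Y$. We have $\|\Pi u_h\|\le|a_h|+|u_h^TY|/\|Y\|$. By (F1) and Lemma 4, for each $h$ and $s\ge1$,
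$$\|\Pi u_h\|\le6s/\sqrt D\quad\text{outside a further event of probability at most }4\exp(-s^2/2).\tag{8}$$

Let $J'\triangleq\{j\in J:\|\Pi u_j\|\le18\Lambda/\sqrt D\}$. With the convention $\operatorname{sign}(0)=1$, our forecast is
$$\omega_h\triangleq u_h^T\bar V,\qquad\sigma_h(\tau)\triangleq\begin{cases}\operatorname{sign}(r_h)&h\notin J,\\ \operatorname{sign}(r_h-\tau\omega_h)&h\in J',\\0&h\in J\setminus J'.\end{cases}$$
Thus $F(\tau)=\bar V+\sum_{j\in J'}\sigma_j(\tau)u_j$.

Let $\mathcal F$ be the $\sigma$-field generated by $J$ and the pairs $(u_h,\zeta_h)$ for $h\notin J$. It determines $\bar V$, $\Pi$ and the event (7). Given $\mathcal F$, the pairs indexed by $J$ are i.i.d., with the law of a fresh pair $(u,\zeta)$ conditioned on $|r|\le R$. Here $r\triangleq u^Tv-\zeta/\sqrt D$.

### C.3 Most data feel a nearly constant force

Call $h$ *regular* if $\|\Pi u_h\|\le18\Lambda/\sqrt D$ and
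$$\sup_{\tau\in[0,T]}\Big|\sum_{j\in J'\setminus\{h\}}\sigma_j(\tau)\,u_h^Tu_j\Big|\le\frac1{20}.\tag{9}$$

**Lemma 5.** *It is likely that at most $\theta H$ indices are irregular.*

*Proof.* Fix $h$. By (8) with $s=3\Lambda$, the first condition fails with probability $O(\theta^3)$. When it holds, the components $\Pi u_j$ contribute at most $M\cdot18^2\Lambda^2/D=O(\epsilon)\le1/40$ to (9).

For the other components, condition on $\mathcal F$, on $(\zeta_j,\Pi u_j)_{j\in J}$ and on $u_h$. This fixes $J'$ and all the functions $\sigma_j$. Membership in $J$ depends on $u_j$ only through $a_j$. So the vectors $u_j-\Pi u_j$, for $j\in J'\setminus\{h\}$, remain independent and rotation-invariant in dimension $D-2$. The variables
$$X_j\triangleq\sigma_j(0)\,u_h^T(u_j-\Pi u_j)$$
are therefore independent and symmetric. By (F1), they are sub-Gaussian with variance proxy $1/(D-2)$.

The sets $\{j:\sigma_j(\tau)\ne\sigma_j(0)\}$ increase with $\tau$. Order the indices accordingly. The remaining contribution to (9) is then $\sum_jX_j$ minus twice a partial sum. By Lévy's maximal inequality, all partial sums are at most $1/120$ in absolute value, except with probability
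$$4\exp\Big(-\frac{D-2}{2\cdot120^2M}\Big)=4\exp\big(-\Omega(\Lambda^2/\epsilon)\big)\le\theta^3 .$$
Outside this event the contribution is at most $1/40$.

On the events of Section C.2, the expected number of irregular indices is thus $O(\theta^3H)$. Markov's inequality concludes. ∎

### C.4 There are many sticky data

**Lemma 6.** *For a large enough absolute constant $A$, it is likely that (D) holds for some set $I$ of size $k$.*

*Proof.* Condition on $\mathcal F$ and assume (7). For a fresh pair $(u,\zeta)$, we bound from below the probability of
$$\mathcal B\triangleq\{|r|\le T/4,\ |u^T\bar V|\le1/20\}.$$
The implicit constants in this proof do not depend on $A$.

First, reveal $\zeta$. We have $|\zeta|\le\gamma^{-1/2}$ with the probability given in (6).

Next, reveal $a=u^Tv$. Since $T\sqrt D=A\theta b\le\gamma^{-1/2}$, fact (F2) shows that $|r|\le T/4$ with probability $\Omega(A\theta b)$. In that case $|a|\le2/\sqrt{\gamma D}$, and so $|a\bar a|\le12\sqrt\gamma$.

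Finally, $u^T\bar V=a\bar a+qZ$, where $Z$ is as in Appendix B with $d=D-1$, and
$$q=\|Y\|\sqrt{\frac{1-a^2}{D-1}}\in\big[\sqrt\gamma/3,\ 3\sqrt\gamma\big].$$
The condition $|u^T\bar V|\le1/20$ asks that $Z$ lie in a subinterval of $[-40,40]$ of length at least $1/(30\sqrt\gamma)$. By (F2), this has probability $\Omega(\gamma^{-1/2})$.

Multiplying the three bounds gives $\mathbb P[\mathcal B]=\Omega(A\theta)$. Fix $A$ so that $\mathbb P[\mathcal B]\ge500\,\theta$.

Since $\mathcal B\subset\{|r|\le R\}$, the number of indices in $J$ whose pair lies in $\mathcal B$ is binomial with mean $|J|\,\mathbb P[\mathcal B]/p\ge250\,\theta H$. By Chernoff's bound, it is likely to be at least $125\,\theta H$. By Lemma 5, at least $k$ of these indices are regular. Let $I$ consist of $k$ of them. For $i\in I$, combining $|\omega_i|\le1/20$ with (9) gives (D). ∎

### C.5 The forecast is self-consistent

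**Lemma 7.** *It is likely that (C) holds.*

*Proof.* Every regular $h$ has $|\sigma_h(\tau)|=1$. By (9), it also has $|u_h^TF(\tau')-\omega_h|\le1+1/20$ for all $\tau'$. It remains to check the margin $18T$.

Let $h\notin J$ be regular. With noise, $|\omega_h|\le\|\Pi u_h\|\,\|\bar V\|\le108\Lambda\gamma$. Without noise, $a_h=r_h$, so $|\omega_h|\le|r_h|\,|\bar a|+36\Lambda\sqrt\gamma$. In both cases $T|\omega_h|\le|r_h|/2+108\Lambda bT$. Therefore
$$\sigma_h(\tau)(r_h-\tau\omega_h)\ge R/2-108\Lambda bT>18T .$$

A regular $h\in J$ lacks the margin only if $|r_h-\tau\omega_h|\le18T$. Condition on $\mathcal F$ and fix $\tau$. For a fresh pair,
$$r-\tau u^T\bar V=u^T(v-\tau\bar V)-\zeta/\sqrt D,\qquad\|v-\tau\bar V\|\ge1/2 .$$
By (F2), this lies in $[-19T,19T]$ with probability at most $38T\sqrt D$. So the number of $h\in J$ with $|r_h-\tau\omega_h|\le19T$ is binomial with mean at most $76A\theta bH$.

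By Chernoff's bound and a union bound, it is likely that this number is at most $152A\theta bH$ for all $\tau\in\{0,T/H,2T/H,\dots,T\}$. Since $|\omega_h|\le H$, the same bound holds for all $\tau\in[0,T]$ with $18T$ in place of $19T$. Adding the irregular indices leaves at most $N$ exceptions. ∎

### C.6 Conclusion of the proof

For (A), we have $\delta^{-2}=O(b)$, and hence
$$\delta^{-2}N\ln(\mathrm eH/N)=O(\theta b^2H\Lambda^2)=O(\epsilon D).$$
Also $\delta^2D=\Omega(\sqrt D)$. So (A) is likely by (F3).

Similarly, $M\ln(\mathrm eH/M)=O(\epsilon D)$, so it is likely that $(u_h)$ is $(M,1/2)$-isometric. In that case,
$$\|F(\tau)-\bar V\|\le\sqrt{2M}\le\sqrt H/20\le\|\bar V\|/10 .$$
By (8) with $s=D^{1/4}$, it is also likely that $|\omega_h|\le\|\bar V\|/10$ for all $h$. It follows that
$$|u_h^TF(\tau)|\le\|\bar V\|/5\le\|F(\tau)\|/4,\qquad\|F(\tau)\|\ge0.45\sqrt H\ge40\sqrt N,$$
where the last step uses $N=O(\epsilon H)$. By (5), $\|F(\tau)\|\le6H/\sqrt D\le6\theta H\le k/20$. This proves (B).

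Every $\theta$-run satisfies $\eta_tL\le\theta H\le k/10$. By Lemma 2, its length is at most $6TH/\sqrt D=6A\theta b\gamma$, as claimed. ∎

## D Proof of the existence of traps (Theorem 2)

Let $k\triangleq\lceil120\,\theta H\rceil$, $N\triangleq2k$ and $I\triangleq[k]$. The hypothesis gives $k\ln(\mathrm eH/k)=O(cD)$ and $H\le D^{3/2}$. For small $c$, fact (F3) shows that (A) holds with probability $1-\exp(-\Omega(D))$.

**Choosing the direction.** Fix a subspace $E$ of dimension $2k+1$. Almost surely, the projections of the $u_h$ onto $E$ are in general position. So $E'\triangleq E\cap\{u_1,\dots,u_k\}^\perp$ has dimension $k+1$, and every nonzero vector of $E$ is orthogonal to at most $2k$ of the $u_h$.

For each $n\ge1$, consider the map
$$v\longmapsto\Big(\sum_h\tanh(n\,u_h^Tv)\,u_i^Tu_h\Big)_{i\in I}$$
from the unit sphere of $E'$ to $\mathbb R^k$. It is odd and continuous, so it has a zero $v_n$ by the Borsuk–Ulam theorem. Along a subsequence, $v_n\to v$ and $\tanh(n\,u_h^Tv_n)\to\sigma_h$ for all $h$. With $F\triangleq\sum_h\sigma_hu_h$, we obtain
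$$u_i^Tv=\sigma_i=u_i^TF=0\ \text{ for }i\in I,\qquad\sigma_h=\operatorname{sign}(u_h^Tv)\ \text{ whenever }u_h^Tv\ne0 .\tag{10}$$
We use the constant forecast $\sigma_h(\tau)=\sigma_h$, with $\omega_h\triangleq u_h^TF$.

**Condition (B).** Let $Q$ be the orthogonal projection onto $E+\operatorname{span}(u_1,\dots,u_k)$. Its rank is at most $3k+1\le D/400$. By concentration on the sphere, all $h>k$ satisfy $\|Qu_h\|\le1/10$, with probability $1-\exp(-\Omega(D))$.

The construction of $v$ and $\sigma$ only uses $u_1,\dots,u_k$ and the $Qu_h$. Condition on these, and apply Lemma 4 to $\tilde u_h=u_h-Qu_h$ with $s=D^{1/4}$. Its hypothesis holds because $\sum\sigma_h^2\|\tilde u_h\|^2\ge0.99(H-2k)\geq H/2$. Here $Y=F-QF$. With probability $1-O(1/D)$, we get $\|F\|\ge\sqrt H/2\ge40\sqrt N$ and, for all $h$,
$$|u_h^TF|\le\big(1/10+5D^{-1/4}\big)\|F\|\le\|F\|/4 .$$
For $h\le k$, this last bound follows directly from (10). Finally, (5) gives $\|F\|\le k/20$.

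**Conditions (C) and (D).** Fix $\rho>0$, and let $\|\alpha_0-\beta-\rho v\|\le T/4$. Condition (D) follows from (10). All but at most $N$ indices have $u_h^Tv\ne0$. For these,
$$\sigma_h\big(r_h(\alpha_0)-\tau\omega_h\big)\ge\rho|u_h^Tv|-T/4-TH,$$
which exceeds $18T$ once $T$ is small enough. Hence (C) holds.

By Lemma 2, for all small $T$, every $\theta$-run started within $T/4$ of $\beta+\rho v$ has length at most $T\|F\|$. Thus $\beta+\rho v$ is a $\theta$-trap. ∎

## E Proof of the sharp threshold (Theorem 3)

Work on the event of Lemma 3. Almost surely, any $D$ features are linearly independent, so a model $\alpha\ne\beta$ fits at most $D-1$ data.

For such a model, the left-hand side of (1) is at most $\kappa H+5\sqrt H$ by (5). This proves part 1.

Taking the scalar product with $e=(\alpha-\beta)/\|\alpha-\beta\|$ shows that the same quantity is at least $\sum_h|u_h^Te|\ge\kappa H-5\sqrt H$. Under the hypothesis of part 2, no $\alpha\ne\beta$ is therefore stationary.

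It remains to prove convergence. Let $v_t\triangleq\alpha_t-\beta$. A geometric median lies in the convex hull of its inputs, so $m_t=B_tv_t$ for some convex combination $B_t$ of the matrices $x_hx_h^T$. Since $B_t$ is positive semidefinite with norm at most $L$, we have $\|m_t\|^2\le L\,v_t^Tm_t$. For $\eta_t\le1/L$, this gives
$$\|v_{t+1}\|^2\le\|v_t\|^2-\eta_t\|m_t\|^2/L .$$
As $\sum\eta_t=\infty$, there is a subsequence along which $m_t\to0$ and $\alpha_t$ converges. The inequalities that define a geometric median pass to the limit, so the limit is stationary and equals $\beta$. Since $\|v_t\|$ is nonincreasing, the whole run converges to $\beta$. ∎
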